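# Stable Matchings in Metric Spaces: Uniqueness from Polylogarithmically Many Random Answers, and the Exact Matching Distance on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the two sides of a market are points of a metric space, and everyone prefers nearer partners. Abadi and Prabhakar asked when the stable matching is unique and how the distance $X$ between a typical pair of partners is distributed. We sharpen their answers in both of their models.

In the dating site model, $n$ men and $n$ women have independent uniform profiles in $\{0,1\}^k$. Ties are broken by lists that are independent of the profiles. Under the Hamming distance, uniqueness was known for $k\gg n^6$ without tie-breaking and for $k\gg n^4$ with it. We prove that, with tie-breaking, the stable matching is unique with high probability whenever $k\ge C_0(\ln n)^9$, for an absolute constant $C_0$. Within this range of $k$, the threshold for tie-breaking to become unnecessary is $n^2\ln n$. Under the Weighted Hamming distance, with uniform tie-breaking and $k\ge\log_2 n$, the uniqueness threshold is $\frac32\log_2 n$.

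In the ride hailing model, passengers and cabs form independent Poisson processes on the line with intensities $\lambda\le\mu$. We find the distribution of $X$ in closed form. For $\lambda<\mu$ we deduce that $\mathbb E(X)\le 1/(2(\mu-\lambda))$. This removes the logarithmic factor from the earlier bound, and the constant $1/2$ is best possible.

## 1 Introduction

Gale and Shapley [5] showed that every two-sided market has a stable matching, that is, one in which no man and woman prefer each other to their partners. There may be many. When the preference lists are independent and uniform, Pittel [12] proved that the expected number is asymptotic to $e^{-1}n\ln n$, answering a question of Knuth [11].

Abadi and Prabhakar [1] replaced independent lists by lists derived from proximity. On a dating site, a participant is a vector of answers to $k$ yes/no questions and prefers people with similar answers. In ride hailing, passengers and cabs are points on a street. The first model has ties, so the main issue is how many questions make the outcome unique. The second has no ties, and the main issue is the pickup distance.

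Stable matchings of Poisson processes with equal intensities were studied by Holroyd, Pemantle, Peres and Schramm [10], and later by Holroyd, Janson and Wästlund [8]. On the line they obtained $\mathbb P(X>t)=O(t^{-1/2})$ and $\mathbb E(X^{1/2})=\infty$. Holroyd, Martin and Peres [9] analyzed high-dimensional Poisson matchings by comparison with a tree that has independent edge weights. That comparison describes a typical point. Uniqueness requires control of every participant, including the last ones to be matched.

**Our results.** We improve the bounds of [1] in both models. "With high probability" means with probability tending to $1$ as $n\to\infty$.

**Dating sites.** Profiles are independent and uniform. Under the Hamming distance, [1] proves uniqueness without tie-breaking for $k\gg n^6$, and notes that $k\gg n^4$ is enough when ties may be broken. We reduce $n^4$ to $C_0(\ln n)^9$. We reduce $n^6$ to $n^2\ln n$, and show that tie-breaking affects the outcome with high probability when $C_0(\ln n)^9\le k\ll n^2\ln n$. For $k\ge C_0(\ln n)^9$ we also find the first-order asymptotics of $k/2-X$, for which [1] gives a one-sided bound.

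Under the Weighted Hamming distance, [1] proves uniqueness without tie-breaking for $k>(2+\epsilon)\log_2 n$. With uniform tie-breaking and $k\ge\log_2n$, we locate the uniqueness threshold at $\frac32\log_2 n+O(1)$.

The difficulty in the Hamming case is that a man's $n$ distances are functions of only $k$ bits, so they are far from jointly independent. We show that conditioning on his being still unmatched changes the probabilities of his next possible matches only by constant factors, compared with the independent case.

**Ride hailing.** For $\lambda<\mu$, put $a=(\sqrt\mu-\sqrt\lambda)^2$ and $b=(\sqrt\mu+\sqrt\lambda)^2$. We prove that
$$\mathbb P(X>t)=\frac{\mu-\lambda}{\lambda}\,\sinh^2\left(\int_t^\infty\frac{e^{-au}-e^{-bu}}{4u}\,du\right).$$
The sharp bound on $\mathbb E(X)$ and the law for $\lambda=\mu$ follow from this formula.

The proof combines two existing ideas. One is the decomposition of the points into *potential waves*, from [1]. The other is the coarsening process in which the shortest interval merges with its two neighbors. It was solved by Bray, Derrida and Godrèche [4], and Gallay and Mielke [6] analyzed it rigorously through the linearizing transformation that we use.

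The link between coarsening and stable matching of alternating points is described by Balister, Bollobás, Lee and Narayanan [2]. They report work of Eccles and Holroyd on survival probabilities for renewal initial conditions. We have not seen that work, and it may overlap with our case $\lambda=\mu$. For $\lambda<\mu$ the waves are finite, and their ends have to be accounted for.

Section 2 collects definitions and earlier results. Sections 3 and 4 treat the hypercube and the line, and Section 5 concludes. The proofs are in the appendix.

## 2 Background and Previous Work

Consider a bipartite graph of acceptable pairs in which each vertex ranks its neighbors strictly and prefers any neighbor to being alone. An edge *blocks* a matching if both endpoints prefer it to their current assignments. A matching is *stable* if no edge blocks it. The deferred-acceptance algorithm [5] finds one. In its woman-proposing form, each free woman proposes to the next man on her list, and each man holds the best proposal he has received.

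**Theorem 2.1 (Rural Hospital Theorem [13]).** *All stable matchings of a finite instance cover the same vertices.*

The results we improve are the following. The models are defined in Sections 3 and 4.

**Theorem 2.2 ([1]).** *In the random profile matching problem, the following hold with high probability.*

1. *Under the Hamming distance, the stable matching is unique if $k\gg n^4$, and it is unique without tie-breaking if $k\gg n^6$.*
2. *Under the Weighted Hamming distance, it is unique without tie-breaking if $k>(2+\epsilon)\log_2n$ for a fixed $\epsilon>0$.*

**Theorem 2.3 ([1]).** *In the Poisson matching problem with $\lambda<\mu$,*
$$\mathbb E(X)\le\Big(1+\ln\frac{\mu+\lambda}{\mu-\lambda}\Big)\frac1{\mu-\lambda}.$$

We also use Hoeffding's inequality [7]. A sum of $N$ signs, drawn independently or without replacement from a finite population, deviates from its mean by more than $z$ with probability at most $2e^{-z^2/(2N)}$.

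## 3 Stable Matching on Hypercubes

There are $n$ men and $n$ women, each with a profile in $\{0,1\}^k$. We use the same letter for a participant and his or her profile. The Hamming and Weighted Hamming distances are
$$d_h(x,y)=\sum_{l=1}^k\mathbf 1\{x(l)\ne y(l)\},\qquad d_w(x,y)=\sum_{l=1}^k2^{-l}\,\mathbf 1\{x(l)\ne y(l)\}.$$
Each participant ranks the other side by distance and resolves ties with a personal *tie-breaking list*.

We call the profiles *tie-free* if one matching is the unique stable matching for every choice of these lists. This is our formalization of uniqueness without tie-breaking. In [1] such uniqueness is obtained by making all distances from a participant distinct.

Call the possible values of the distance *levels*, and process them in increasing order. Let $\mathcal M_t$ and $\mathcal W_t$ be the men and women who remain at the start of level $t$, and let $m_t=|\mathcal M_t|=|\mathcal W_t|$. Let $G_t$ be the graph of pairs in $\mathcal M_t\times\mathcal W_t$ at distance exactly $t$, with preferences given by the tie-breaking lists. At level $t$ we choose a stable matching of $G_t$ and remove the participants it covers. By Theorem 2.1, the graphs $G_t$ do not depend on these choices.

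**Lemma 3.1.** *Fix the profiles and the lists. Under either distance:*

1. *the stable matchings of the market are exactly the unions of one stable matching from each $G_t$;*
2. *if every $G_t$ is a forest, the stable matching is unique;*
3. *the profiles are tie-free if and only if no $G_t$ has a vertex of degree at least two.*

*Proof.* See Appendix A.1. ∎

In particular, a participant's matching distance is the same in all stable matchings, as was shown in [1].

### 3.1 The Random Profile Matching Problem

From now on the $2n$ profiles are independent and uniform. Unless stated otherwise, the tie-breaking lists are arbitrary but independent of the profiles. This includes the independent uniform lists of [1]. We write $X$ for the matching distance of a uniformly chosen participant.

### 3.2 Our results

**Theorem 3.2.** *There is an absolute constant $C_0$ such that the following hold under the Hamming distance, as $n\to\infty$ with $k=k(n)\ge C_0(\ln n)^9$.*

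1. *The stable matching is unique with high probability. The probability that it is not unique is*
$$O\big((\ln n)^{13/2}k^{-3/2}+n^{-1}\big).$$
2. *The probability that the profiles are tie-free tends to $1$ if $k/(n^2\ln n)\to\infty$, and to $0$ if $k/(n^2\ln n)\to0$.*
3. *$(k/2-X)/\sqrt{k\ln n}\to1/\sqrt2$ in probability.*

**Theorem 3.3.** *Under the Weighted Hamming distance:*

1. *the probability of more than one stable matching is at most $2n^34^{-k}$;*
2. *if the lists are independent and uniform, $k\ge\log_2n$, and $\frac32\log_2n-k\to\infty$, then there is more than one stable matching with high probability.*

Both theorems are proved in Appendix A.1. The Hamming bounds in Theorem 2.2 call for far more questions than there are users, which suggests that short questionnaires need unequal weights. Theorem 3.2(1) shows that, once tie-breaking is allowed, polylogarithmically many equally weighted questions suffice.

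Lemma 3.1 explains the gap between parts (1) and (2) of Theorem 3.2. Two adjacent edges in some $G_t$ make the lists matter, whereas a second stable matching requires a cycle.

## 4 Stable Matching on the Line

Blue points (passengers) and red points (cabs) form independent Poisson processes on $\mathbb R$ with intensities $0<\lambda\le\mu$, respectively. Each point ranks the other color by Euclidean distance. Almost surely there is a unique stable matching, obtained by repeatedly matching mutually closest pairs [10, 1]. We add a blue point at the origin and let $X$ be the distance to its partner. Put
$$\rho=\lambda/\mu,\qquad a=(\sqrt\mu-\sqrt\lambda)^2,\qquad b=(\sqrt\mu+\sqrt\lambda)^2.$$
In Sections 4.1 and 4.2 we assume $\lambda<\mu$.

### 4.1 Potential Waves

Consider the walk that steps up at each red point and down at each blue point. The stable matching is nested [1]: the points between two partners are matched among themselves. Two partners therefore correspond to steps between the same two heights.

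The *wave* of the origin is the set of points at which the walk steps between the same two heights as at the origin. Its colors alternate, and the stable matching restricts to the stable matching of the wave. Define
$$g(x)=x^{-1}e^{-(\lambda+\mu)x}I_1(2x\sqrt{\lambda\mu}),\qquad x>0,$$
where $I_1$ is the modified Bessel function. The next lemma puts the description of the wave from [1] in product form.

**Lemma 4.1.** *The wave is almost surely finite and has red endpoints. For $1\le j\le m$, the probability that it has $m$ blue points, that the origin is the $j$-th of them, and that its consecutive gaps lie in $dx_1,\dots,dx_{2m}$, is*
$$\frac{(1-\rho)^2}{\rho}\prod_{i=1}^{2m}g(x_i)\,dx_i.$$
*Moreover, for $s\ge0$,*
$$\int_0^\infty e^{-sx}g(x)\,dx=\frac{\sqrt{s+b}-\sqrt{s+a}}{\sqrt{s+b}+\sqrt{s+a}},\tag{1}$$
*and in particular $\int g=\sqrt\rho$.*

*Proof.* See Appendix A.2. ∎

### 4.2 Blocks

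A *word* is a finite alternating configuration, recorded by its gaps $(x_1,\dots,x_r)$ with $r\ge0$. Exchanging the colors does not affect its stable matching. Let $\nu$ be the measure on words with density $\prod_ig(x_i)$ for each $r$. It is finite, since words with $r$ gaps have mass $\rho^{r/2}$. We ignore the null set on which two distances coincide.

A *$t$-survivor* of a word is a point that is not matched at distance at most $t$ in the word's own stable matching. We need three kinds of words.

- A *$t$-block* has an odd number of gaps, and its $t$-survivors are exactly its two endpoints.
- A *left $t$-cap* has an even number of gaps, possibly zero, and its only $t$-survivor is its right endpoint.
- A *right $t$-cap* is the mirror image of a left $t$-cap.

**Lemma 4.2.** *Points $z_1<\dots<z_l$ of a word, with $l\ge1$, are exactly its $t$-survivors if and only if cutting at them produces a left $t$-cap, then $l-1$ $t$-blocks, then a right $t$-cap.*

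Write $\ell$ for the total length of a word, and set
$$\Phi_t(s)=\int_{t\text{-blocks}}e^{-s\ell}\,d\nu.$$

**Lemma 4.3.** *For all $s,t\ge0$,*
$$\Phi_t(s)=\tanh\left(\int_t^\infty e^{-su}\,\frac{e^{-au}-e^{-bu}}{4u}\,du\right).$$

Both lemmas are proved in Appendix A.2.

### 4.3 Matching distance, $X$

**Theorem 4.4.** *If $\lambda<\mu$, then for all $t\ge0$,*
$$\mathbb P(X>t)=\frac{\mu-\lambda}{\lambda}\sinh^2H(t),\qquad H(t)=\int_t^\infty\frac{e^{-au}-e^{-bu}}{4u}\,du.$$
*If $\lambda=\mu$, then for all $t\ge0$,*
$$\mathbb P(X>t)=\exp\left(-\frac12\int_0^{4\lambda t}\frac{1-e^{-u}}u\,du\right).$$

*Proof.* See Appendix A.2. ∎

**Remark.** Let $\gamma$ be Euler's constant. As $t\to\infty$, the standard asymptotics of the exponential integral give
$$\mathbb P(X>t)\sim\frac{(\mu-\lambda)e^{-2at}}{16\lambda a^2t^2}\quad(\lambda<\mu),\qquad\mathbb P(X>t)\sim\frac{e^{-\gamma/2}}{2\sqrt{\lambda t}}\quad(\lambda=\mu).$$

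**Theorem 4.5.** *If $\lambda<\mu$, then*
$$\mathbb E(X)\le\frac1{2(\mu-\lambda)}.$$
*The product $(\mu-\lambda)\mathbb E(X)$ is a positive continuous function of $\rho$ alone. It tends to $1/2$ as $\rho\to0$, and as $\rho\to1$ it tends to*
$$c_*=4\int_0^\infty\sinh^2\left(\frac14\int_u^\infty\frac{e^{-v}}v\,dv\right)du>0.$$
*Hence $\mathbb E(X)$ is of order $1/(\mu-\lambda)$, uniformly over $\lambda<\mu$.*

*Proof.* See Appendix A.3. ∎

Numerically, $c_*$ is about $0.44$. If each passenger may use only cabs on one side, the mean distance is exactly $1/(\mu-\lambda)$ [1]. Allowing pickups from both directions therefore at least halves the mean distance, but it gains only a constant factor.

## 5 Conclusion

For uniform profiles with independent tie-breaking, polylogarithmically many equally weighted questions give a unique stable matching with high probability. In that range, making the tie-breaking lists irrelevant takes order $n^2\ln n$ questions. On the line, the matching distance has an explicit law, and its mean is of order $1/(\mu-\lambda)$ when $\lambda<\mu$.

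We do not claim that the exponent $9$ is optimal. Finding the exact uniqueness threshold under the Hamming distance remains open.

## A Appendix

### A.1 Proofs omitted from Section 3

**Proof of Lemma 3.1.** A stable matching of $G_t$ leaves no edge with both ends uncovered. By induction, all pairs in $\mathcal M_t\times\mathcal W_t$ are at distance at least $t$.

(1) Take a union of stable matchings of the $G_t$, and consider a pair at distance $t$. If either member was removed before level $t$, that member has a closer partner. Otherwise the pair is an edge of $G_t$, and it blocks the union only if it blocks in $G_t$. So the union is stable.

Conversely, suppose a stable matching of the market restricts to a stable matching of $G_s$ for every $s<t$. Then it matches $\mathcal M_t$ to $\mathcal W_t$, at distances at least $t$. An edge of $G_t$ that blocks its restriction to $G_t$ would therefore block in the market. This completes the induction.

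(2) Two stable matchings of $G_t$ cover the same vertices, so their symmetric difference is a union of cycles.

(3) If all degrees are at most one, then by induction the graphs do not depend on the lists, and each graph is its own unique stable matching. Otherwise, take the first $G_t$ with a vertex $v$ that has two neighbors $u,u'$. This graph does not depend on the lists. If $v$ and $u$ put each other first, they are matched in every stable matching. The same holds for $v$ and $u'$, so the outcome depends on the lists. ∎

#### Notation for Theorem 3.2

We assume that $C_0\ge1$ and that $n$ is large. The letters $c,C$ denote positive absolute constants that do not depend on $C_0$. Put
$$L=\ln n,\qquad\delta=\sqrt{L/k},\qquad D=3\sqrt{kL},\qquad\Delta=\lceil25k^{1/4}L^{3/4}\rceil,$$
$$J=\{t\in\mathbb Z:|t-k/2|\le D\}.$$
The hypothesis on $k$ gives
$$\eta:=\Delta\delta L\le26\,C_0^{-1/4},\qquad\Delta\le1/\delta=D/(3L).$$
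For $Z\sim\mathrm{Bin}(k,1/2)$, write
$$p(t)=\mathbb P(Z=t),\quad F(t)=\mathbb P(Z<t),\quad q(t)=1-F(t),\quad h(t)=p(t)/q(t).$$
Hoeffding's inequality gives $\mathbb P(Z\notin J)\le2n^{-18}$. Since $D^4/k^3\to0$, Stirling's formula gives
$$\mathbb P(\mathrm{Bin}(N,\tfrac12)=j)=(1+o(1))\sqrt{\tfrac2{\pi N}}\,e^{-2(j-N/2)^2/N}\tag{2}$$
uniformly for $k/3\le N\le k$ and $|j-N/2|\le2D$. Summing, for fixed $0<\alpha<2$,
$$F\big(\lfloor k/2-\alpha\sqrt{kL/2}\rfloor\big)=n^{-\alpha^2+o(1)}.\tag{3}$$

For $|s-k/2|\le2D$ we have $p(s+1)/p(s)=(k-s)/(s+1)=1+O(\delta)$. Suppose $s\in J$ and $|s-t|\le1/\delta$. Then each of the sums $F(t)$ and $q(t)$ contains $\lfloor1/\delta\rfloor$ terms of size at least $cp(s)$. One of the two sums is at least $1/2$, so
$$p(s)\le C\delta F(t)q(t)\qquad(s\in J,\ |s-t|\le1/\delta).\tag{4}$$

With probability at least $1-n^{-16}$, all distances between the women $y_1,\dots,y_n$ lie in $J$. We condition on women's profiles with this property, and on all the lists. In the next two lemmas, $x$ is a uniform profile and $d_i=d_h(x,y_i)$.

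**Lemma A.1.** *Let $I\subset[n]$ have one or two elements. Let $E=\{d_i=t_i\text{ for }i\in I\}$ be nonempty, with all $t_i\in J$.*

1. *If $I=\{i,i'\}$ has two elements, then $\mathbb P(E)\le3p(t_i)p(t_{i'})$.*
2. *One can couple $x$ with a uniform element $x'$ of $E$ so that, with probability at least $1-n^{-10}$,*
$$|d_h(x,y_j)-d_h(x',y_j)|\le\Delta\quad\text{for all }j\notin I.$$

*Proof.* Write profiles as sign vectors, so that $|\langle y_i,y_j\rangle|\le2D$ for $i\ne j$. If $I=\{i\}$, put all coordinates in one part. If $I=\{i,i'\}$, split them into the part where $y_i$ and $y_{i'}$ agree and the part where they differ. Each part $P$ has size at least $k/2-D\ge k/3$.

The event $E$ says that, in each part $P$, the vector $x$ disagrees with $y_i$ in a prescribed number $r_P$ of places. With two parts, put $u=t_i-k/2$ and $v=t_{i'}-k/2$. The two values of $r_P-|P|/2$ are then $(u+v)/2$ and $(u-v)/2$. In all cases $|r_P-|P|/2|\le D$.

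(1) Both parts have size $k/2+O(D)$, and $D^3/k^2\to0$. Hence (2) gives
$$\mathbb P(E)=(1+o(1))\frac4{\pi k}e^{-2(u^2+v^2)/k}=(2+o(1))\,p(t_i)p(t_{i'}).$$

(2) Independently for each part, choose a uniform ordering of $P$ and a variable $R_P\sim\mathrm{Bin}(|P|,1/2)$. Let $x$ disagree with $y_i$ in exactly the first $R_P$ places of $P$, and let $x'$ do so in exactly the first $r_P$ places. Both vectors have the required laws. Outside an event of probability $4n^{-18}$, we have $|R_P-r_P|\le2D$ in each part. Condition on such values of $R_P$.

Fix $j\notin I$. Up to sign, the contribution of $P$ to $d_h(x,y_j)-d_h(x',y_j)$ is the sum of $y_i(l)y_j(l)$ over a uniform subset of $P$ of size $|R_P-r_P|$. The sum over all of $P$ is either $\langle y_i,y_j\rangle$ or $\frac12(\langle y_i,y_j\rangle\pm\langle y_{i'},y_j\rangle)$, so it is at most $2D$ in absolute value. The contribution therefore has mean at most $(2D)^2/(k/3)=108L$ in absolute value.

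By Hoeffding's inequality, the contribution deviates from its mean by more than $\sqrt{48DL}=12k^{1/4}L^{3/4}$ with probability at most $2n^{-12}$. Since $216L+24k^{1/4}L^{3/4}\le\Delta$, a union bound over $j$ and the parts completes the proof. ∎

A *system* is an event
$$K=\{d_i\ge\theta_i\text{ for all }i\in S\},$$
specified by a set $S\subset[n]$ and integers $\theta_i$. Let $K_{-i}$ be the system with constraint $i$ deleted, and let $K^+$ be the system with every threshold lowered by $\Delta$. Call $K$ *large* if $\mathbb P(K)\ge n^{-2}$. Both operations preserve largeness. For $E$ as in Lemma A.1 with $I\cap S=\emptyset$, the coupling gives
$$\mathbb P(K\mid E)\le\mathbb P(K^+)+n^{-10},\qquad\mathbb P(K)\le\mathbb P(K^+\mid E)+n^{-10}.\tag{5}$$

The next lemma is the main estimate. Its induction on the number of constraints follows the pattern of the usual proof of the Lovász local lemma.

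**Lemma A.2.** *If $C_0$ is large enough, every large system $K$ satisfies:*

- *(a) $\sum_{i\in S}F(\theta_i)\le5L$, and $\mathbb P(K_{-i})\le3\,\mathbb P(K)/q(\theta_i)$ for each $i\in S$;*
- *(b) $\mathbb P(K^+)\le2\,\mathbb P(K)$;*
- *(c) $\frac12\mathbb P(K)\le\mathbb P(K\mid d_j=t)\le3\,\mathbb P(K)$ for all $j\notin S$ and $t\in J$.*

*Proof.* The case $S=\emptyset$ is trivial. Assume all three statements for every large system with fewer constraints than $K$.

(a) Let $K'$ be obtained from $K$ by deleting constraint $i$ and possibly others. By (c) for $K'$ and Bayes' rule, $\mathbb P(d_i=t\mid K')\ge p(t)/2$ for $t\in J$. Therefore
$$\mathbb P(d_i<\theta_i\mid K')\ge\tfrac12F(\theta_i)-n^{-18},\qquad\mathbb P(d_i\ge\theta_i\mid K')\ge\tfrac12q(\theta_i)-n^{-18}.$$
Impose the constraints one at a time. The first inequality gives
$$n^{-2}\le\mathbb P(K)\le\exp\Big(-\tfrac12\sum_{i\in S}F(\theta_i)+n^{-17}\Big),$$
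which proves the first claim. Since $q(\theta_i)\ge\mathbb P(K)\ge n^{-2}$, the second inequality with $K'=K_{-i}$ proves the second claim.

For the remaining parts, let $T_i=J\cap[\theta_i-\Delta,\theta_i)$. By (4) and both claims of (a),
$$\sigma:=\sum_{i\in S}\sum_{s\in T_i}p(s)\,\mathbb P(K_{-i})\le C\Delta\delta\,\mathbb P(K)\sum_{i\in S}F(\theta_i)\le C\eta\,\mathbb P(K).$$
The constant is absolute, so we can fix $C_0$ once and for all to make $\sigma\le\mathbb P(K)/60$.

(b) On $K^+\setminus K$, some $d_i$ lies in $[\theta_i-\Delta,\theta_i)$. Use (c) for $K_{-i}^+$ and then (b) for $K_{-i}$:
$$\mathbb P(K^+\setminus K)\le2n^{-17}+\sum_{i\in S}\sum_{s\in T_i}p(s)\,\mathbb P(K_{-i}^+\mid d_i=s)\le2n^{-17}+6\sigma\le\mathbb P(K).$$

(c) The upper bound follows from (5) and (b).

For the lower bound, note that $\mathbb P(|Z-k/2|>D-\Delta)\le2n^{-17}$. By the coupling, given $d_j=t$, the probability that $d_i\notin J$ for some $i\in S$ is at most $n^{-9}$.

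Now let $i\in S$ and $s\in T_i$. Lemma A.1(1) gives $\mathbb P(d_i=s\mid d_j=t)\le3p(s)$. When this probability is positive, (5) and two applications of (b) to smaller systems give
$$\mathbb P(K_{-i}^+\mid d_i=s,\ d_j=t)\le\mathbb P(K_{-i}^{++})+n^{-10}\le5\,\mathbb P(K_{-i}).$$
Hence $\mathbb P(K^+\setminus K\mid d_j=t)\le n^{-9}+15\sigma$. By the second inequality in (5),
$$\mathbb P(K\mid d_j=t)\ge\mathbb P(K)-n^{-10}-n^{-9}-15\sigma\ge\tfrac12\mathbb P(K).\qquad∎$$

#### Revealing the market

We expose the men's profiles by deferred decisions, as in [11]. At level $t$, run woman-proposing deferred acceptance with a fixed rule for choosing the next free woman. A free woman $y\in\mathcal W_t$ takes the next man $x\in\mathcal M_t$ on her tie-breaking list and asks whether $d_h(x,y)=t$. She proposes if the answer is yes. Let $\mathcal H_t$ be the record of questions and answers before level $t$.

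Each question concerns a single man. Given $\mathcal H_t$, the men are therefore independent, and each man $x$ is uniform on the set $K_{x,t}$ of profiles consistent with his answers.

A man who receives a proposal is matched at that level, so every $x\in\mathcal M_t$ has always answered no. A woman who survives a level has questioned every man present at that level. Hence, for $x\in\mathcal M_t$, the set $K_{x,t}$ is a system, and its threshold is $t$ for each woman in $\mathcal W_t$.

Call level $t$ *regular* if $K_{x,s}$ is large for all $s\le t$ and all $x\in\mathcal M_s$. This event is determined by $\mathcal H_t$.

**Lemma A.3.** *With probability at least $1-1/n$, all levels are regular. At a regular level $t\in J$, the following hold conditionally on $\mathcal H_t$.*

1. *Each pair in $\mathcal M_t\times\mathcal W_t$ is an edge of $G_t$ with probability at least $h(t)/8$.*
2. *If $\Gamma\subset\mathcal M_t\times\mathcal W_t$ contains at most two pairs for each man, then $\Gamma\subset G_t$ with probability at most $(9h(t))^{|\Gamma|}$.*
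3. *$m_th(t)\le C\delta L=o(1)$.*
4. *The expectation of $m_t-m_{t+1}$ is at least $m_t^2h(t)/10$.*

*Proof.* Fix a man $x$ and all the other profiles, and run the procedure with every answer of $x$ forced to be no. This produces decreasing sets $K^*_t$ that do not depend on his profile. In the true run, $x\in\mathcal M_t$ implies $x\in K_t^*=K_{x,t}$. So $x$ can violate regularity only if his profile lies in the first $K_t^*$ of measure below $n^{-2}$. A union bound over the men proves the first assertion.

Now let $t\in J$ be regular, let $x\in\mathcal M_t$, and write $K=K_{x,t}$. For $y_i\in\mathcal W_t$,
$$\mathbb P(d_i=t\mid K)=p(t)\,\frac{\mathbb P(K_{-i}\mid d_i=t)}{\mathbb P(K)}.$$
By Lemma A.2(a) and (c), this is at most $9h(t)$. Part (c) also gives
$$\mathbb P(K)\le3q(t)\mathbb P(K_{-i})+2n^{-18}\le4q(t)\mathbb P(K_{-i}),$$
where we used $q(t)\mathbb P(K_{-i})\ge n^{-4}$. Together with the lower bound in (c), this proves (1).

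For distinct $y_i,y_j\in\mathcal W_t$, Lemma A.1(1), inequality (5), and Lemma A.2(b) and (a) give
$$\mathbb P(d_i=d_j=t\mid K)\le3p(t)^2\,\frac{3\,\mathbb P(K_{-i,-j})}{\mathbb P(K)}\le81h(t)^2.$$
Since the men are independent, (2) follows.

Lemma A.2(a) gives $m_tF(t)\le5L$, and inequality (4) gives $h(t)\le C\delta F(t)$. This proves (3).

By the first three parts, a given pair is an isolated edge of $G_t$ with probability at least $h(t)/8-162\,m_th(t)^2\ge h(t)/10$. Every isolated edge is matched, which proves the last part. ∎

**Proof of Theorem 3.2.** Outside an event of probability $O(1/n)$, the women satisfy our standing assumption, all levels are regular, and $G_t$ has no edges for $t\notin J$.

**Part (1).** At a regular level $t\in J$, Lemma A.3 bounds the conditional expected number of cycles in $G_t$ by
$$\sum_{r\ge2}(9m_th(t))^{2r}\le C(\delta L)^4.$$
Summing over $J$ gives $CD\delta^4L^4=O(L^{13/2}k^{-3/2})$. Now apply Lemma 3.1(2).

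**Part (2), large $k$.** Let $\tilde m_t=m_t$ if level $t$ is regular, and let $\tilde m_t=0$ otherwise. This sequence is nonincreasing, and for $t\in J$,
$$\mathbb E(\tilde m_t-\tilde m_{t+1}\mid\mathcal H_t)\ge h(t)\tilde m_t^2/10.\tag{6}$$
In particular, $\sum_{t\in J}h(t)\mathbb E(\tilde m_t^2)\le10n$.

By Lemma A.3(2), the expected number of two-edge paths at regular levels in $J$ is at most $81\sum_{t\in J}h(t)^2\mathbb E(\tilde m_t^3)$. Use $h(t)\le C\delta F(t)$, then (6), and then summation by parts:
$$\begin{aligned}
\sum_{t\in J}h(t)^2\,\mathbb E(\tilde m_t^3)&\le C\delta\sum_{t\in J}F(t)\,\mathbb E\big(\tilde m_t(\tilde m_t-\tilde m_{t+1})\big)\\
&\le C\delta\sum_{t\in J}F(t)\,\mathbb E(\tilde m_t^2-\tilde m_{t+1}^2)\\
&\le C\delta\Big(n^2F(\min J)+\sum_{t\in J}p(t-1)\,\mathbb E(\tilde m_t^2)\Big)\le C\delta n.
\end{aligned}$$
The last step uses $p(t-1)\le Ch(t)$. By Lemma 3.1(3), the profiles fail to be tie-free with probability $O(n\delta+1/n)$. This tends to zero when $k/(n^2L)\to\infty$.

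**Part (2), small $k$.** Suppose $n\delta\to\infty$. Modify the procedure so that at level $t$ it asks about every pair in $\mathcal M_t\times\mathcal W_t$, and stops if $G_t$ has a vertex of degree at least two. Until it stops, every surviving man has answered only no. Lemma A.3 therefore holds, with the same proof, for all levels reached. It suffices to show that the procedure stops with high probability.

Let
$$T=\Big\{t:\frac1{20n}\le F(t)\le\frac1{10n}\Big\}.$$
By (3), $k/2-t\sim\sqrt{kL/2}$ for $t\in T$, so $T\subset J$. For $s\le t\in T$ we have $p(s-1)\le(1-c\delta)p(s)$. Thus $h(t)\ge p(t)\ge c\delta F(t)\ge c\delta/n$. By (4), $F(t+1)\le(1+C\delta)F(t)$ on $J$, so $|T|\ge c/\delta$.

Before conditioning on the women, the $n^2$ man–woman distances are pairwise independent. The number of them below $\max T$ therefore has mean and variance at most $n/10$. By Chebyshev's inequality, with high probability $m_t\ge n/2$ for all $t\in T$.

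Consider a regular level $t\in T$ that is reached with $m_t\ge n/2$. Let $N$ count the two-edge paths of $G_t$ centered at a woman, and put $v=m_t^3h(t)^2\ge cn\delta^2$. Lemma A.3(1) and the independence of the men give $\mathbb E(N\mid\mathcal H_t)\ge cv$.

The union of two such paths has two edges on three vertices, three edges on four vertices, or four edges on at most six vertices. No man lies in more than two of its edges. By Lemma A.3(2) and (3),
$$\mathbb E(N^2\mid\mathcal H_t)\le C\big(v+m_th(t)v+v^2\big)\le C(v+v^2).$$
By the Cauchy–Schwarz inequality, the procedure stops at this level with conditional probability at least $c\min(1,n\delta^2)$. The probability that it never stops is thus at most
$$o(1)+\exp\big(-c\min(1/\delta,\ n\delta)\big)=o(1).$$

**Part (3).** Put $u_t=\mathbb E(\tilde m_t)$. By (6) and Jensen's inequality, $u_t-u_{t+1}\ge p(t)u_t^2/10$ for $t\in J$. So $1/u_{t+1}\ge1/u_t+p(t)/10$ as long as $u_{t+1}>0$. Summing, for $t\in J$ with $F(t)>2n^{-18}$,
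$$\mathbb P(X\ge t)=\frac{\mathbb E(m_t)}n\le\frac{10}{n(F(t)-2n^{-18})}+O(1/n).$$
A union bound gives $\mathbb P(X<t)\le nF(t)$. Apply (3) with $\alpha=1-\epsilon$ to the first bound and with $\alpha=1+\epsilon$ to the second. ∎

**Proof of Theorem 3.3.** The value $d_w(x,y)$ determines the set of coordinates in which $x$ and $y$ differ. Hence each nontrivial component of $G_t$ is a complete bipartite graph between men with one common profile and women with one common profile.

**Part (1).** The probability that three men or three women share a profile is at most $2\binom n34^{-k}$. Suppose this does not happen and there are several stable matchings. By Lemma 3.1(2), some $G_t$ has a component consisting of two men $x,x'$ with equal profiles and two women $y,y'$ with equal profiles.

Delete $x'$ and $y'$ from the market. They were uncovered at all earlier levels, so the matchings chosen at those levels remain stable. At level $t$ the pair $(x,y)$ is now an isolated edge. It therefore belongs to the woman-optimal stable matching of the reduced market.

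For a fixed choice of $x'$ and $y'$, that matching is independent of their profiles. The probability that their profiles copy one of its $n-1$ pairs is at most $n4^{-k}$. Summing over the $n^2$ choices proves the bound.

**Part (2).** Let $r=\lceil\log_2n\rceil\le k$, and divide the hypercube into $2^r$ cells according to the first $r$ coordinates. Distances within a cell are below $2^{-r}$, and distances between cells are at least $2^{-r}$.

Call a cell *ambiguous* if it contains exactly two men and two women, the men have equal profiles, the women have equal profiles, and the lists give these four people two stable matchings. Given the other conditions, the last one has probability $1/8$. An ambiguous cell forms a component of some $G_t$, so by Lemma 3.1(1) the market then has several stable matchings.

Since $n\le2^r<2n$, a given cell is ambiguous with probability $\pi=\Theta(4^{r-k})$. By the multinomial formula for the cell counts, two given cells are both ambiguous with probability $(1+o(1))\pi^2$. The expected number of ambiguous cells is $\Theta(n^34^{-k})$, which tends to infinity. Chebyshev's inequality completes the proof. ∎

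### A.2 Proofs omitted from Section 4

**Proof of Lemma 4.1.** To the right of the origin, the walk steps up at rate $\mu$ and down at rate $\lambda$. The time it takes to rise by one is an M/M/1 busy period. Its density is $\rho^{-1/2}g$, and its Laplace transform is
$$\frac{\lambda+\mu+s-\sqrt{(s+a)(s+b)}}{2\lambda};$$
see [3]. Multiplying by $\sqrt\rho$ and using $a+b=2(\lambda+\mu)$ and $b-a=4\sqrt{\lambda\mu}$ gives (1).

Reversing all steps of a first-passage path multiplies its likelihood by $\rho$. So the time to fall by one has the defective density $\rho^{1/2}g$, and it is infinite with probability $1-\rho$.

By the strong Markov property, the gaps of the wave to the right of the origin are independent rise and fall times. They alternate, starting with a rise, until a fall fails to occur. A given odd sequence of gaps thus has density $(1-\rho)\rho^{-1/2}\prod g(x_i)$. The gaps to the left are independent of these and, by reflection, have the same law. Multiplying the two densities proves the lemma. ∎

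**Proof of Lemma 4.2.** Call a matching of a word *$t$-stable* if it is stable when only partners within distance $t$ are acceptable. The closest acceptable pair must be matched. By induction, the $t$-stable matching is unique and consists of the stable pairs of length at most $t$. Its unmatched points are the $t$-survivors.

No matched pair has a survivor between its endpoints, because the survivor would block with the endpoint of the opposite color. Cutting at the survivors therefore gives a $t$-stable matching of each piece, in which only the cut points are unmatched. This also forces the stated parities.

Conversely, suppose the pieces have the stated types, and take the union of their $t$-stable matchings. Exactly the points $z_i$ are unmatched. If there is a blocking pair, choose a shortest one. It does not lie within one piece, so some $z_i$ lies strictly between its members. Then $z_i$ and the member of the opposite color form a shorter blocking pair, a contradiction. ∎

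**Proof of Lemma 4.3.** Call a word a *block* if its stable matching pairs its two endpoints. Let $\beta<\ell$ be the length of the longest other pair, with $\beta=0$ for a single gap. A word is a $t$-block exactly when it is a block with $\beta\le t<\ell$.

Restrict $\nu$ to blocks and take its image under $\ell$. This measure is finite and absolutely continuous. Let $\kappa$ be its density.

Consider a block with $\beta=u>0$. For $t'$ slightly below $u$ it has four $t'$-survivors. By Lemma 4.2, cutting at them gives a $u$-block, a block of length $u$, and another $u$-block.

Conversely, concatenate three such blocks. Outside a null set, all three are $t'$-blocks for some $t'<u$. By Lemma 4.2, the concatenation has their four endpoints as its $t'$-survivors. The middle two are matched at distance $u$, and then the outer two are matched. So the concatenation is a block with $\beta=u$.

These operations are inverse to each other, and $\nu$ is multiplicative under concatenation. Hence
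$$\int_{\text{blocks with }0<\beta\le t}e^{-s\ell}\,d\nu=\int_0^te^{-su}\,\Phi_u(s)^2\,\kappa(u)\,du.$$
On blocks we have $\mathbf 1\{\beta\le t<\ell\}=\mathbf 1\{\beta=0\}+\mathbf 1\{0<\beta\le t\}-\mathbf 1\{\ell\le t\}$. Therefore
$$\Phi_t(s)=\Phi_0(s)-\int_0^te^{-su}\big(1-\Phi_u(s)^2\big)\kappa(u)\,du.\tag{7}$$
This is the coarsening equation of [4, 6].

Here $\Phi_0(s)$ is given by (1) and is less than $1$. Equation (7) implies
$$1-\Phi_t(s)=(1-\Phi_0(s))\exp\Big(\int_0^te^{-su}(1+\Phi_u(s))\kappa(u)\,du\Big)>0.$$
Also $\Phi_t(s)\to0$ as $t\to\infty$, because $\nu$ is finite. We may therefore differentiate (7) almost everywhere, divide by $1-\Phi_t(s)^2$, and integrate, to get
$$\operatorname{artanh}\Phi_t(s)=\int_t^\infty e^{-su}\kappa(u)\,du.$$
At $t=0$, equation (1) and Frullani's integral give
$$\operatorname{artanh}\Phi_0(s)=\frac14\ln\frac{s+b}{s+a}=\int_0^\infty e^{-su}\,\frac{e^{-au}-e^{-bu}}{4u}\,du.$$
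Uniqueness of Laplace transforms identifies $\kappa$ and proves the lemma. ∎

**Proof of Theorem 4.4.** First let $\lambda<\mu$. Put $\phi=\Phi_t(0)=\tanh H(t)$. Let $A$ be the $\nu$-mass of the left $t$-caps, which equals that of the right $t$-caps.

A word with an even number of gaps has an odd number of points, so it has a survivor. By Lemma 4.2, it splits uniquely into two caps and $2j$ $t$-blocks for some $j\ge0$. The words with a given $j$ have mass $A^2\phi^{2j}$. If the endpoints are red, exactly $j$ survivors are blue.

Computing the mass of all even words in two ways gives
$$\frac{A^2}{1-\phi^2}=\sum_{m\ge0}\rho^m=\frac1{1-\rho}.$$
Now apply Lemma 4.1 and sum over the position of the origin in its wave:
$$\mathbb P(X>t)=\frac{(1-\rho)^2}\rho\sum_{j\ge0}jA^2\phi^{2j}=\frac{1-\rho}\rho\cdot\frac{\phi^2}{1-\phi^2}=\frac{\mu-\lambda}\lambda\sinh^2H(t).$$

For equal intensities, fix $\lambda$ and $t>0$, and let $\mu\downarrow\lambda$. Couple the models by adding independent red points of intensity $\mu-\lambda$ to the model with equal intensities. That model almost surely has a gap longer than $t$ on each side of the origin. The event $\{X>t\}$ depends only on the points between these gaps. With probability tending to $1$, no added point falls in or between the gaps. So $\mathbb P(X>t)$ converges to its value at $\mu=\lambda$.

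For $\mu>\lambda$ our formula reads $\mathbb P(X>t)=(\sinh H(t)/\sinh H(0))^2$. As $\mu\downarrow\lambda$, we have $H(0)\to\infty$ and
$$H(0)-H(t)\to\int_0^t\frac{1-e^{-4\lambda u}}{4u}\,du.$$
This gives the second formula. ∎

### A.3 Proof of Theorem 4.5

By scaling, $(\mu-\lambda)\mathbb E(X)$ depends only on $\rho$. Normalize so that $\mu-\lambda=\sqrt{ab}=1$. Then, for some $w>0$,
$$a=e^{-2w},\qquad b=e^{2w},\qquad\lambda=\sinh^2w,\qquad\rho=\tanh^2w.$$
In these terms,
$$H(t)=\frac14\int_a^b\frac{e^{-tr}}r\,dr,\qquad we^{-bt}\le H(t)\le we^{-at}.\tag{8}$$
Let $V(w)=\int_0^\infty\sinh^2H(t)\,dt$, so that $\mathbb E(X)=V(w)/\sinh^2w$. The exponential decay in (8) gives continuity in $w$ and justifies the differentiation below.

From (8),
$$\partial_wH=\tfrac12(e^{-at}+e^{-bt}),\qquad t\,\partial_tH=-\tfrac14(e^{-at}-e^{-bt}),$$
so $\partial_wH+2t\,\partial_tH=e^{-bt}$. Multiply by $\sinh(2H)$, integrate over $t$, and integrate the second term by parts:
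$$V'(w)-2V(w)=\int_0^\infty e^{-bt}\sinh(2H(t))\,dt.\tag{9}$$
Since $0\le H\le w$, convexity gives $\sinh(2H)\le(H/w)\sinh(2w)$. Moreover,
$$\int_0^\infty e^{-bt}H(t)\,dt=\frac14\int_a^b\frac{dr}{r(r+b)}=\frac{e^{-2w}}4\big(2w+\ln\cosh2w\big).$$
Concavity of $\tanh$ on $[0,\infty)$ gives $\ln\cosh2w=\int_0^{2w}\tanh z\,dz\le2w\tanh w$. Substituting into (9),
$$V'-2V\le\tfrac12e^{-2w}\sinh(2w)(1+\tanh w)=e^{-w}\sinh w.$$
The function $V_0(w)=\frac12\sinh^2w$ satisfies $V_0'-2V_0=e^{-w}\sinh w$. So $e^{-2w}(V-V_0)$ is nonincreasing, and it tends to $0$ as $w\to0$. Hence $V\le V_0$, which is the bound $\mathbb E(X)\le1/2$.

As $\rho\to0$ we have $w\to0$, and (8) gives $\mathbb P(X>t)\to e^{-2t}$. Fatou's lemma and the upper bound show that $\mathbb E(X)\to1/2$.

For the other limit, substitute $u=at$:
$$\mathbb E(X)=\frac b\lambda\int_0^\infty\sinh^2\left(\frac14\int_u^{bu/a}\frac{e^{-v}}v\,dv\right)du.$$
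As $\rho\to1$, we have $b/\lambda\to4$ and $b/a\uparrow\infty$. Monotone convergence gives the limit $c_*$. A positive continuous function on $(0,1)$ with positive limits at both ends is bounded away from zero, which proves the last assertion. ∎
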